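# Online optimization with visible queries. Multi-point nonlinear bandits. Exact regret in the convex and strongly convex cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-free online methods rely on the adversary not knowing where the next loss will be evaluated. We find the regret that remains when this secrecy is limited or absent. Suppose that at each step a method evaluates the loss at $m$ points and hides $b$ random bits from the adversary, and put $L=m2^b$. For convex $M$-Lipschitz losses on a Euclidean ball of radius $R$ in $\mathbb R^n$, the minimax average regret over a long horizon is $MR\,(2L^{-2/n}-1)_+$, up to $o(MR)$ as $n\to\infty$. We also give the exact values for strongly convex and for smooth losses. Stochastic noise and sufficiently small non-random noise do not change them.

**Keywords:** gradient-free methods, online optimization, multi-point bandits, adaptive adversary, mirror descent, inexact oracle.

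## 1. Introduction

Gasnikov, Krymova, Lagunovskaya, Usmanova and Fedorenko [1] bound the regret of one-point and two-point methods with noisy function values. Their bounds need one proviso: the adversary knows the distribution of the random direction, but not its realization. They remark that otherwise the cumulative regret grows linearly. We ask what the slope of this growth is, and how it falls when the method uses more points or keeps a few bits secret.

Agarwal, Dekel and Xiao [2] introduced multi-point feedback. They showed that for smooth losses $n+1$ points give the full-information rates, even if the adversary sees the queries. With secret directions, smooth and nonsmooth losses admit the same two-point rates [3], [4]. Deterministic minimization of one fixed nonsmooth function by sequential queries is a different problem, whose complexity is nearly quadratic in $n$ [5], [6]. For nonsmooth online losses and visible simultaneous queries, the only guarantee we know in the literature comes from treating a net of $L$ points as a set of experts. It gives average regret about $MRL^{-1/n}$.

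The main result is Theorem 1 of Section 4. It gives matching bounds, including the leading constant, for every $L$. In particular, $2^{o(n)}$ visible points are asymptotically no better than staying at the centre of the ball, while exponentially many points do strictly better than a net.

The main idea of the upper bound is to adapt the query points to the method's current weights on possible comparators. The points are joined by a balanced flow, and one flow built from reflections attains the optimal constant for Gaussian weights. Arbitrary weights are reduced to Gaussian ones a few dimensions at a time, with no loss in that constant.

Several ingredients are borrowed. Optimistic loss estimates that are correct on average under the current weights come from the kernel method [7]. Nested scales are those of lexicographic differentiation [8]. Near-normality of random projections goes back to Sudakov and to [9]. The lower bound combines equal-volume power diagrams [10] with the Brunn–Minkowski argument of [11]. A related spherical-cap estimate gives the quantity $2^{n/2}$ in a partition problem [12].

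The result concerns information rather than computation. The method is not efficient, and we do not optimize the horizon or the admissible noise level.

## 2. Mirror descent with visible queries

Let $|\cdot|$ be the Euclidean norm, let $Q=\{x\in\mathbb R^n:|x|\le R\}$, and let $Q_{\mu_0}$ be the $\mu_0$-neighbourhood of $Q$. The aim is to minimize

$$\mathrm{Regret}_N=\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in Q}\frac1N\sum_{k=1}^Nf_k(x).$$

At step $k$ the adversary chooses $f_k$, knowing the method and the whole past. The method then tosses $b$ fair coins. As a function of these coins and the past, it names $x^k\in Q$ and, simultaneously, $m$ query points in $Q_{\mu_0}$. Any other randomness of the method is shown to the adversary in advance. For $b=0$ this is the completely adaptive adversary of [2]. We put $L=m2^b$ and assume the following **conditions**:

1. $f_k(x)=h_k(x)+\frac\gamma2|x|^2$, where $\gamma\ge0$ is known and $h_k$ is convex and $M$-Lipschitz on $Q_{\mu_0}$.
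2. Given the past, $f_k$ and the coins, the answer $\tilde h$ to a query $z$ satisfies $|E\tilde h-h_k(z)|\le\delta$ and $E\tilde h^2\le B^2$. Here $B\ge2M(R+\mu_0)$.

Where stated, we also assume the **condition**

3. $\nabla h_k$ is Lipschitz, with a known finite constant.

The answers will be expressed through

$$\Phi(\tau)=\max_{0\le r\le R}\Big(\tau Mr-\frac{\gamma r^2}2\Big).$$

Let $A\subset Q$ be finite and let $p$ be a positive probability vector on $A$. Put $x=\sum_ap_aa$ and $r^2=\sum_ap_a|a-x|^2\le R^2$. A *stencil* for $(A,p)$ consists of points $z_i\in Q_{\mu_0}$ and numbers $c_{ai},e_a$ such that

$$\sum_ap_ac_{ai}=0\ \text{ for all }i,\qquad \sum_ic_{ai}h(z_i)\le h(a)-h(x)+Me_a\tag{1}$$

for all $a\in A$ and all $h$ in the class considered. Its *defect* is $\sum_ap_ae_a$.

**Lemma 1.** *Suppose that every $(A,p)$ has stencils with at most $L$ points and defect at most $\tau r+\varepsilon'$, for arbitrarily small $\varepsilon'>0$. Then for every $\varepsilon>0$ there are $C_1,C_2$, independent of $N$ and $\delta$, and a method with*

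$$E[\mathrm{Regret}_N]\le\Phi(\tau)+\varepsilon+C_1N^{-1/2}+C_2\delta .$$

*Proof.* Choose a net $A$ so fine that restricting the comparator to $A$ costs at most $\varepsilon/2$. For a small $\varepsilon'$, choose a finite set $\mathcal P$ of positive probability vectors such that every probability vector $p$ satisfies $p\le(1+\varepsilon')\bar p$ for some $\bar p\in\mathcal P$. Such a set is obtained by rounding the coordinates up and normalizing. Fix a stencil for each $\bar p\in\mathcal P$.

At step $k$ the method holds weights $p^k$, takes the corresponding $\bar p$, and plays its mean $x^k$. Define

$$\ell_k(a)=\sum_ic_{ai}h_k(z_i)-Me_a+\tfrac\gamma2\big(|a|^2-|x^k|^2\big).$$

By (1), $\ell_k(a)\le f_k(a)-f_k(x^k)\le U:=2MR+\gamma R^2/2$, and $\langle\bar p,\ell_k\rangle\ge-\Phi(\tau)-M\varepsilon'$. The vector $(1+\varepsilon')\bar p-p^k$ is nonnegative and has mass $\varepsilon'$. Hence, for $\varepsilon'$ small enough,

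$$\langle p^k,\ell_k\rangle\ge(1+\varepsilon')\langle\bar p,\ell_k\rangle-\varepsilon'U\ge-\Phi(\tau)-\varepsilon/2 .\tag{2}$$

Split the stencil into $2^b$ groups of at most $m$ points and let the coins choose one group. Weighting its answers by $2^b$ gives an estimate $\hat\ell_k$ of $\ell_k$. Since $\mathcal P$ is finite, there is a constant $C$ such that $E|\hat\ell_k|^2\le C^2$ and each coordinate has conditional bias at most $C\delta$.

Update $p^k$ by Euclidean mirror descent on the simplex, with losses $\hat\ell_k$ and step $1/(C\sqrt N)$. Its expected cumulative regret for these losses is at most $\frac32C\sqrt N$. The martingale part of $\sum_k\hat\ell_k$ has expected norm at most $C\sqrt N$. Therefore

$$E\max_a\sum_k\big(\langle p^k,\ell_k\rangle-\ell_k(a)\big)\le3C\sqrt N+2C\delta N .$$

Together with (2) and $f_k(x^k)-f_k(a)\le-\ell_k(a)$, this proves the claim. □

**Example 1 (smooth losses).** Assume condition 3. Let $u_1,\dots,u_s$, with $s=\min(L-1,n)$, be the leading orthonormal eigenvectors of the covariance of $p$. Query $x$ and the points $x+\mu u_i$, and estimate $h(a)-h(x)$ by

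$$\sum_i\langle a-x,u_i\rangle\,\frac{h(x+\mu u_i)-h(x)}{\mu}.$$

This is a stencil in which $e_a$ is the distance from $a-x$ to the span of the $u_i$, plus $O(\mu)$. Its defect is at most $r\sqrt{1-s/n}+O(\mu)$. □

Without smoothness, finite differences taken at one point need not form a subgradient. We replace them by the following construction. All probability spaces in it are finite, and may be extended by randomization.

A *move* consists of points $w_0,\dots,w_J$, a random label $j\in\{0,\dots,J\}$, and random rates $q_0,\dots,q_J\ge0$. These must be *balanced*:

$$E\Big[\mathbf 1_{j=l}\sum_iq_i\Big]=E\,q_l\qquad\text{for every }l.\tag{3}$$

The *jump* of the move is $X=\sum_lq_l(w_j-w_l)$. By (3), $E\sum_lq_l(\varphi_j-\varphi_l)=0$ for any fixed numbers $\varphi_l$. In particular, $EX=0$.

A *tree of moves* is obtained by making a move, then another one conditionally on the label, and so on finitely many times. Its leaves are the complete sequences of labels.

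**Lemma 2.** *Let $a$ have distribution $p$ and put $Y=a-x$. Consider a tree of moves with at most $L$ leaves and successive jumps $X_0,X_1,\dots$. For every $\varepsilon'>0$, the pair $(A,p)$ has a stencil with at most $L$ points and defect at most $E|Y-\sum_iX_i|+\varepsilon'$.*

*Proof.* Take a small $\mu>0$. To the leaf $(j_0,j_1,\dots)$ assign the point $x+\sum_i\mu^{i+1}w^{(i)}_{j_i}$, where $w^{(i)}$ are the points of the $i$-th move on its path. For each vertex $v$, let $z(v)$ be the point of some fixed leaf below $v$. Let $z$ be the point of the random leaf and let $v_i$ be the vertices on its path. For every child $v_il$ of $v_i$,

$$z(v_il)-z=\mu^{i+1}\big(w^{(i)}_l-w^{(i)}_{j_i}\big)+O(\mu^{i+2}).\tag{4}$$

Put

$$D=\sum_i\mu^{-i-1}\sum_lq_l^{(i)}\big[h(z(v_ij_i))-h(z(v_il))\big].$$

By (3), $ED=0$ whatever the values of $h$.

Take $g\in\partial h(z)$, so that $|g|\le M$. By (4) and the Lipschitz property, $h(z(v_ij_i))\le h(z)+M\,O(\mu^{i+2})$. By convexity, $h(z(v_il))\ge h(z)+\langle g,z(v_il)-z\rangle$. Thus $D\le\langle g,\sum_iX_i\rangle+M\,O(\mu)$. Convexity also gives $h(a)-h(x)\ge\langle g,Y\rangle-M\,O(\mu)$. Consequently

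$$D\le h(a)-h(x)+M\Big|Y-\sum_iX_i\Big|+M\,O(\mu).$$

Taking the conditional expectation given $a$ yields (1). □

**Example 2 (conditioning).** Let $EY=0$ and let $j$ be any label. Put $w_l=E[Y\mid j=l]$ and $q_l=P(j=l)$. These rates are balanced and $X=E[Y\mid j]$, so $E|Y|^2=E|X|^2+E|Y-X|^2$. This move is ordinary quantization. To do better we need rates that depend on $Y$. □

## 3. Stencils for nonsmooth losses

Fix $\rho\in(0,1/2]$ and put

$$t=\sqrt{1-2^{-2\rho}},\qquad\tau=1-2t^2=2^{1-2\rho}-1\in[0,1).$$

Let $d$ be a large integer and put $\eta=d^{-5}$. In this section the constants in $O(\cdot)$ depend only on $\rho$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $d$ fixed, uniformly over the random vectors considered.

**Lemma 3.** *There are unit vectors $z_1,\dots,z_J\in\mathbb R^d$, forming a centrally symmetric set with $J=O(d^{18}2^{\rho d})$, and a function $\kappa\ge0$ supported on $[t-\eta,t+\eta]$, with the following property. For every unit vector $u$, the numbers $\kappa_j(u)=\kappa(\langle z_j,u\rangle)$ satisfy*

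$$\kappa_0(u):=1-\sum_{j\ge1}\kappa_j(u)\in[\eta,3\eta],\qquad\Big|\sum_{j\ge1}\kappa_j(u)z_j-tu\Big|=O(\eta).\tag{5}$$

*Proof.* Let $\chi(s)=(1-|s-t|/\eta)_+$ and let $z$ be uniform on the sphere. The density of $\langle z,u\rangle$ is at least $\frac12(1-s^2)^{(d-3)/2}$. Hence $\pi:=E\chi(\langle z,u\rangle)\ge\eta2^{-\rho d}/8$. By symmetry, $E[\chi(\langle z,u\rangle)z]=\pi\bar tu$ with $|\bar t-t|\le\eta$.

Take $J/2=\lceil d^3/(\eta^2\pi)\rceil$ independent copies of $z$. For unit $u,u'$, the variables $\chi(\langle z,u\rangle)$ and $\chi(\langle z,u\rangle)\langle z,u'\rangle$ are bounded by 1 and have second moments at most $\pi$. By Bernstein's inequality, their sample means deviate by more than $\eta\pi/2$ with probability $e^{-\Omega(d^3)}$.

Both variables are $(1+1/\eta)$-Lipschitz in $(u,u')$, and a net of mesh $\eta^2\pi/20$ has $e^{O(d^2)}$ points. So for some sample all the deviations are at most $\eta\pi$. Add the antipodal points and put $\kappa=(1-2\eta)\chi/(J\pi)$. □

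We now describe the reflection move in $\mathbb R^d$. Put $z_0=0$ and $\kappa_j(\xi)=\kappa_j(\xi/|\xi|)$. Given $\xi\neq0$, draw the label $j\in\{0,\dots,J\}$ with probability $\kappa_j(\xi)$. If $j\ge1$, put

$$\xi^*=2\langle z_j,\xi\rangle z_j-\xi,\qquad q_l=2t|\xi|\kappa_l(\xi^*),\qquad\xi'=\sum_{l=0}^Jq_l(z_j-z_l).$$

If $j=0$, put $\xi^*=\xi$ and, for the moment, $q=0$ and $\xi'=0$. Write $E_0$ for expectation when $\xi$ is standard Gaussian. We need four facts.

**(a)** Under $E_0$, the pairs $(j,\xi^*)$ and $(j,\xi)$ have the same law. Indeed, for $j\ge1$ the map $\xi\mapsto\xi^*$ is orthogonal and preserves $\langle z_j,\xi\rangle$.

**(b)** The vector $D=\xi'-\xi-\tau\xi^*$ satisfies $E_0|D|^2=O(\eta d)$. Indeed, for $j\ge1$, (5) gives

$$\xi'=2t|\xi|z_j-2t^2\xi^*+O(\eta|\xi|)=\xi+\xi^*-2t^2\xi^*+O(\eta|\xi|).$$

The label $0$ has conditional probability at most $3\eta$, and on it $|D|\le2|\xi|$.

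**(c)** Every label $l\ge1$ has a positive surplus. By (a),

$$E_0\Big[\mathbf 1_{j=l}\sum_iq_i-q_l\Big]=2t\,E_0\big[|\xi|\kappa_l(\xi)\kappa_0(\xi)\big]>0 .$$

**(d)** The function $\xi\mapsto E[\xi'\mid\xi]$ is odd, because the set $\{z_j\}$ is symmetric.

By (a) and (b), the jump reproduces $\xi$ with relative error about $\tau$. The next lemma transfers this to random vectors that have almost constant length and no clusters. Put $\alpha=n^{-1/10}$.

**Lemma 4.** *Fix $\varepsilon>0$, then $d$ large enough, then $n$ large enough. Let $Y$ be centred, with values in a subspace $H$ of dimension $n'\in[\sqrt n,n]$. Suppose that, for some $r>0$ and all unit vectors $u$,*

$$1-2\eta\le|Y|/r\le1+2\eta,\qquad P\big(|\langle Y,u\rangle|\ge3\alpha|Y|\big)\le2n^{-3}.\tag{6}$$

*Then there are a move with $J+1$ labels and jump $X$, a subspace $H'\subset H$ of codimension $d$, and a decomposition*

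$$Y=X+e+\beta+Y^+ .$$

*Here $e\in H$ is orthogonal to $H'$, $\beta$ is a centred function of the label, $Y^+\in H'$, and $E[Y^+\mid j]=0$. Moreover, with $\Delta=E|Y|^2-E|Y^+|^2$,*

$$E|e|^2\le(\tau+\varepsilon)^2\Delta,\qquad E|\beta|^2\le\varepsilon^2\Delta .\tag{7}$$

*Proof.* Assume $r=1$. Put $\theta=Y/|Y|$, $\Sigma=E\,YY^T$, $S=E\,Y\theta^T$ and $\nu=\|\Sigma\|_F$. Let $\tilde Y,\tilde\theta$ denote an independent copy. Then

$$\nu^2=E\langle Y,\tilde Y\rangle^2\ge\frac1{2n},\qquad\|S-\Sigma\|_F^2=E\big[(|Y|^{-1}-1)(|\tilde Y|^{-1}-1)\langle Y,\tilde Y\rangle^2\big]=O(\eta^2)\nu^2 .$$

By (6), $E|\langle\theta,\tilde\theta\rangle|=o(1)$ and $E|\langle\theta,\tilde\theta\rangle|^3=o(\nu^2)$.

*Choice of a projection.* Let $G:H\to\mathbb R^d$ be a matrix of independent standard Gaussians. If the Hermite expansion of $\psi$ starts in degree at least $s$, Mehler's formula gives, for fixed unit vectors $\theta,\tilde\theta$,

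$$\big|E_G\,\psi(G\theta)\psi(G\tilde\theta)\big|\le|\langle\theta,\tilde\theta\rangle|^s\,E_0\psi^2 .$$

Let $\varphi$ be a fixed function on $\mathbb R^d$, bounded on the sphere and positively homogeneous of degree $i\in\{0,1,2\}$. Put $\bar\varphi=E_0[\varphi(\xi)\xi]$. With probability $1-o(1)$ over $G$,

$$E\varphi(GY)=E|Y|^i\cdot E_0\varphi+o(1),\tag{8}$$

$$E[\varphi(GY)Y]=\begin{cases}SG^T\bar\varphi+o(\nu),&i=0,\\ \Sigma G^T\bar\varphi+o(\nu),&i=1\text{ and }\varphi\text{ odd}.\end{cases}\tag{9}$$

For (8), apply Mehler's bound with $s=1$ to $\varphi-E_0\varphi$ and use Chebyshev's inequality. For (9), write $\varphi=E_0\varphi+\langle\bar\varphi,\cdot\rangle+\psi$. The constant term contributes nothing: either $EY=0$ applies, or $E_0\varphi=0$. The linear term gives the stated main term. The contribution of $\psi$ has mean square at most a constant times $E_0\varphi^2\cdot E|\langle\theta,\tilde\theta\rangle|^3=o(\nu^2)$.

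We use (8) and (9) for finitely many functions only, namely conditional moments given $\xi$ of the label indicators, the rates, $\xi$ and $\xi'$. The variable $\|\Sigma G^T\|_F^2$ has mean $d\nu^2$ and variance at most $2d\nu^4$. By Chebyshev's and Markov's inequalities, we can therefore fix $G$ for which these instances of (8), (9) hold together with

$$GG^T=n'(I+o(1)),\qquad\nu^2\le\|\Sigma G^T\|_F^2\le2d\nu^2,\qquad\|(S-\Sigma)G^T\|_F=O(\eta\sqrt d)\,\nu .\tag{10}$$

*Balance.* Apply the reflection rule to $\xi=GY$. By (c) and (8), the actual surplus $\sigma_l$ of every label $l\ge1$ is positive. By (d) and (8), $\sum_l\sigma_lz_l=E\xi'=o(1)$.

On the event $j=0$, redefine $q_l=\sigma_l/P(j=0)$ for $l\ge1$. Now (3) holds for $l\ge1$, and hence also for $l=0$. On this event $\xi'$ becomes a constant vector of length $o(1)$, which does not affect the estimates below. The symbol $E_0$ still refers to the unmodified rule.

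*The move.* Let $\Pi$ be the orthogonal projection of $H$ onto $H'=\ker G$. Put

$$G^+=G^T(GG^T)^{-1},\qquad V=\Pi\Sigma G^T,\qquad c=\frac1{1+\tau}.$$

Use the above rates with the points $w_l=(G^++cV)z_l$. Then $X=(G^++cV)\xi'$ and $Y=X+e+W$, where

$$e=G^+(\xi-\xi')\perp H',\qquad W=\Pi Y-cV\xi'\in H'.$$

Put $\beta=E[W\mid j]$ and $Y^+=W-\beta$. Both $Y$ and $\xi'$ are centred, so $\beta$ is centred. By (a), (b), (8) and (10),

$$E|e|^2\le\big(\tau+O(\sqrt\eta)\big)^2\frac d{n'},\qquad E|Y|^2-E|\Pi Y|^2=(1+O(\eta))\frac d{n'} .\tag{11}$$

*Conditional means.* Note that $\|V\|_F=O(\sqrt d)\,\nu$. Apply (9) to $\kappa_l$, and (8) to $P(j=l)$ and $E[\xi'\mathbf 1_{j=l}]$. This gives

$$E[W\mid j=l]=\Pi SG^TE_0[\xi\mid j=l]-c(1+O(\eta))VE_0[\xi'\mid j=l]+o(\nu).$$

By (a), $cE_0[\xi'\mid j=l]=E_0[\xi+cD\mid j=l]$, so the main terms cancel. By (10),

$$\big|E[W\mid j=l]\big|\le O(\sqrt d)\,\nu\,\Big(\big|E_0[D\mid j=l]\big|+\eta\big|E_0[\xi\mid j=l]\big|\Big)+o(\nu).$$

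With (b) we obtain

$$E|\beta|^2=O(\eta d^2)\,\nu^2 .\tag{12}$$

*Second moment of $W$.* By (d) and (9), $E[Y\xi'^T]=\Sigma G^TE_0[\xi\xi'^T]+o(\nu)$. Since $V^T\Sigma G^T=V^TV$, it follows that $E\langle Y,V\xi'\rangle=E_0\langle V\xi,V\xi'\rangle+o(\nu^2)$. By (8), $E|V\xi'|^2=E_0|V\xi'|^2+O(\eta d^2)\nu^2$. Expanding the square,

$$E|W|^2-E|\Pi Y|^2=E_0|V(\xi-c\xi')|^2-\|V\|_F^2+O(\eta d^2)\nu^2 .$$

Now $\xi-c\xi'=c\tau(\xi-\xi^*)-cD$, and $\xi,\xi^*$ are both standard Gaussian. Hence

$$\big(E_0|V(\xi-c\xi')|^2\big)^{1/2}\le\Big(\frac{2\tau}{1+\tau}+O(\sqrt{\eta d})\Big)\|V\|_F .$$

Since $\tau<1$, there is $c_0=c_0(\rho)>0$ such that

$$E|W|^2\le E|\Pi Y|^2-c_0\|V\|_F^2+O(\eta d^2)\nu^2 .\tag{13}$$

*Conclusion.* The matrix $G\Sigma G^T$ is positive semidefinite with trace $E|\xi|^2=O(d)$. So (10) gives

$$\nu^2\le\|V\|_F^2+\|G^+G\Sigma G^T\|_F^2\le\|V\|_F^2+O(d^2/n').$$

The error terms in (12) and (13) are therefore $O(d^{-2})(d/n'+\|V\|_F^2)$. By (11) and (13),

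$$\Delta\ge E|Y|^2-E|W|^2\ge(1-O(d^{-2}))\frac d{n'}+\frac{c_0}2\|V\|_F^2 .$$

Comparing this with (11) and (12) proves (7) for large $d$. □

It remains to enforce (6). We do this by conditioning, and show that it costs few leaves.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $n$ be large enough. Every centred $Y$ in $\mathbb R^n$ with $E|Y|^2\le1$ admits a tree of moves with at most $2^{(\rho+\varepsilon)n}$ leaves and $E|Y-\sum_iX_i|\le\tau+6\varepsilon$.*

*Proof.* At each vertex $v$ we keep a subspace $H_v$ and a residual $Y_v\in H_v$ that is centred given $v$. At the root these are $\mathbb R^n$ and $Y$. The tree is built in rounds, and probabilities within a round are conditional on the current vertex.

Suppose first that $\dim H_v\ge\sqrt n$. Partition the outcomes as follows.

- Separate the *small* class $|Y_v|<\varepsilon$ and the *large* class $|Y_v|>1/\varepsilon$.
- While some cap $\{\langle Y_v,u\rangle\ge\alpha|Y_v|\}$, with $|u|=1$, contains remaining outcomes of total probability at least $n^{-5}$, make these outcomes a class. This gives at most $n^5$ classes.
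- Split the rest into $K=O(\eta^{-1}\ln(e/\varepsilon))$ shells $r\le|Y_v|<(1+\eta)r$, with $r\ge\varepsilon$.

Make the conditioning move of Example 2 for this partition, and subtract the class mean from the residual. Stop in the small class, in the large class, and in shells of probability less than $n^{-2}$.

Call a remaining class *productive* if its mean has length at least $\alpha\varepsilon$. Every cap class is productive. After a productive class, start a new round, but stop once the path has met $\lceil\sqrt n\rceil$ productive classes.

Every other class is a shell whose mean is shorter than $\alpha\varepsilon$ and in which each cap has conditional probability less than $n^{-3}$. Call it *regular*. After the mean is subtracted, a regular class satisfies (6). Make the move of Lemma 4 there and start a new round with $Y^+$ and $H'$.

If $\dim H_v<\sqrt n$, make one last conditioning move. Its classes are the large class and at most $(5/\varepsilon^2)^{\sqrt n}$ cells of diameter at most $\varepsilon$.

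*Number of leaves.* Apart from this last move, a path has at most $n/d$ regular rounds and at most $\sqrt n+2$ other rounds. A regular round has at most $K(J+1)$ outcomes. Each other round is specified by its position and its class, in $n^{O(1)}$ ways. So the number of leaves is at most $(K(J+1))^{n/d}e^{o(n)}$. By Lemma 3, this is at most $2^{(\rho+\varepsilon)n}$ once $d$, and then $n$, are large enough.

*Error.* Along a path,

$$Y-\sum_iX_i=\sum e+\sum\beta+Y_{\rm leaf},$$

where the sums run over the applications of Lemma 4. No move increases the mean square of the residual. The expected decreases, together with $E|Y_{\rm leaf}|^2$, add up to $E|Y|^2\le1$.

The vectors $e$ on one path are pairwise orthogonal, and the vectors $\beta$ are martingale differences. By (7),

$$E\Big|\sum e\Big|\le\tau+\varepsilon,\qquad E\Big|\sum\beta\Big|\le\varepsilon .$$

At leaves that come from small classes or final cells, $|Y_{\rm leaf}|\le2\varepsilon$. The other leaves are of three kinds.

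- *Large classes.* The second moment of $Y_v$ on such a class is the sum of its contributions to the decrease at $v$ and to $E|Y_{\rm leaf}|^2$. These second moments therefore total at most 1, so the large classes have total probability at most $\varepsilon^2$.
- *Light shells.* There are at most $n$ rounds, so their total probability is at most $K/n$.
- *Paths with $\lceil\sqrt n\rceil$ productive classes.* Each productive class contributes at least $\alpha^2\varepsilon^2$ times its probability to the decrease. The expected number of them on a path is thus at most $n^{1/5}/\varepsilon^2$, and these leaves have probability $o(1)$.

For large $n$ the three kinds have total probability at most $4\varepsilon^2$. By the Cauchy–Schwarz inequality they add at most $2\varepsilon$ to $E|Y_{\rm leaf}|$. The total error is at most $\tau+6\varepsilon$. □

## 4. Lower bounds and the exact regret

At each step the adversary knows a list of at most $L$ points that may be queried. It also knows the conditional mean $\bar x$ of $x^k$. It will give answers on the list that do not depend on the comparator.

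**Lemma 6.** *Let $n\ge3$. For every method and every $N$ there is an adversary satisfying conditions 1 and 2, with exact answers, such that*

$$E[\mathrm{Regret}_N]\ge\Phi\Big(2\,\frac{n-2}{n-1}\,L^{-2/(n-2)}-1\Big).$$

*There is also one with affine $h_k$ such that $E[\mathrm{Regret}_N]\ge\Phi\big(\sqrt{(1-L/n)_+}-(n-1)^{-1/2}\big)$.*

*Proof.* Draw a uniform unit vector $v$ once, before the game. The comparator will be $rv$, for a fixed $r\in[0,R]$.

At step $k$, choose a subspace $H\perp\bar x$ of dimension $D=n-2$. Let $\mathcal B$ be its unit ball, with volume normalized to 1. Let $y_1,\dots,y_{L'}$, with $L'\le L$, be the distinct projections of the listed points onto $H$. By [10], there are numbers $s_j$ such that each of the convex cells

$$K_j=\{g\in\mathcal B:\ \langle g,y_j\rangle-s_j\ge\langle g,y_l\rangle-s_l\ \text{ for all }l\}$$

has volume $1/L'$. They can be found by minimizing $\int_{\mathcal B}\max_j(\langle g,y_j\rangle-s_j)\,dg+\frac1{L'}\sum_js_j$. We normalize them by $s_1=0$.

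Let $g_j$ minimize $\langle g,v\rangle$ over $K_j$, and put

$$h_k(x)=M\max_j\big(s_j+\langle g_j,x-y_j\rangle\big).$$

This function is convex and $M$-Lipschitz. By the definition of the cells, it equals $Ms_l$ at every listed point with projection $y_l$. These values are at most $B$ in absolute value and do not depend on $v$. By induction, the whole observed history is independent of $v$.

Since $g_j\perp\bar x$,

$$h_k(\bar x)-h_k(rv)\ge MrT,\qquad T=-\max_j\langle g_j,v\rangle .$$

Given the history, the projection of $v$ onto $H$ is uniform in $\mathcal B$. This is the classical property of projections of the sphere in codimension two.

For $s\in[0,1]$, let $V_j$ be the set of $y\in\mathcal B$ such that $\langle g,y\rangle\ge1-2s$ for all $g\in K_j$. For such $g$ and $y$ we have $|(g-y)/2|^2\le s$. The Brunn–Minkowski inequality then gives

$$\sqrt{\operatorname{vol}K_j\cdot\operatorname{vol}V_j}\le\operatorname{vol}\frac{K_j-V_j}2\le s^{D/2},$$

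so $\operatorname{vol}V_j\le Ls^D$. The event $(1+T)/2\le s$ requires the projection of $v$ to lie in some $V_j$. Its probability is therefore at most $L^2s^D$, and

$$E\,\frac{1+T}2\ge\int_0^{L^{-2/D}}(1-L^2s^D)\,ds=\frac D{D+1}L^{-2/D}.$$

By convexity, the expected value of $f_k(x^k)$ over the current coins is at least $h_k(\bar x)$. So the expected regret of each step is at least $Mr\,ET-\gamma r^2/2$. Optimizing over $r$ proves the first bound.

For the second bound, let $\Pi$ be the projection onto the orthogonal complement of $\bar x$ and of all differences of listed points. Its rank is at least $(n-L)_+$. Take

$$h_k(x)=-M\langle\Pi v,x-z\rangle/|\Pi v|,$$

where $z$ is a listed point, and take $h_k=0$ if $\Pi v=0$. All answers are zero, and $h_k(\bar x)-h_k(rv)=Mr|\Pi v|$. We have $E|\Pi v|^2\ge(1-L/n)_+$. The variance of $|\Pi v|$ is at most $1/(n-1)$, by the Poincaré inequality on the sphere. The bound follows as before. □

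We can now collect the results.

**Theorem 1.** *There is a sequence $\varepsilon_n\to0$, depending only on $n$, with the following property. Let $n\ge3$, $m\ge1$, $b\ge0$ and $L=m2^b$. Put*

$$\tau=(2L^{-2/n}-1)_+\ \text{ under conditions 1, 2},\qquad\tau=\sqrt{(1-L/n)_+}\ \text{ under conditions 1, 2, 3}.$$

*For every method and every $N$, some adversary with exact answers forces*

$$E[\mathrm{Regret}_N]\ge\Phi(\tau-\varepsilon_n).$$

*Conversely, there is a method that guarantees, against every adversary,*

$$E[\mathrm{Regret}_N]\le\Phi(\tau+\varepsilon_n)+C_1N^{-1/2}+C_2\delta,$$

*where $C_1,C_2$ do not depend on $N$ or $\delta$. The values of $\Phi(\tau)$ are given in Table 1.*

*Table 1*

| $L=m2^b$ | Convex losses, $\gamma=0$ | Strongly convex losses, $\gamma\ge M/R$ |
|---|---|---|
| Conditions 1, 2 | $MR\,(2L^{-2/n}-1)_+$ | $\dfrac{M^2}{2\gamma}\,(2L^{-2/n}-1)_+^2$ |
| Conditions 1, 2, 3 | $MR\sqrt{(1-L/n)_+}$ | $\dfrac{M^2}{2\gamma}\,(1-L/n)_+$ |

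*Proof.* The lower bounds follow from Lemma 6, because $L^{-2/(n-2)}\ge L^{-2/n}-O(1/n)$ uniformly in $L$. The smooth upper bound follows from Example 1 and Lemma 1.

For the nonsmooth upper bound, fix $\varepsilon=1/(2s)$ with $s$ a positive integer. Take the largest $\rho\in\{\varepsilon,2\varepsilon,\dots,1/2\}$ such that $2^{(\rho+\varepsilon)n}\le L$. Apply Lemma 5 to $(a-x)/r$, rescale, and use Lemma 2. If there is no such $\rho$, or if $r=0$, use the tree with no moves, for which $E|a-x|\le r$.

The function $\rho\mapsto(2^{1-2\rho}-1)_+$ is Lipschitz on $[0,\infty)$. So in all cases we obtain stencils with at most $L$ points and defect at most $(\tau+O(\varepsilon))r+\varepsilon'$. The grid of values of $\rho$ is finite, so this holds for all $L$ at once when $n$ is large. Apply Lemma 1 and let $\varepsilon$ tend to zero slowly with $n$. The additive constant of Lemma 1 is absorbed by increasing $\varepsilon_n$, since $\Phi$ is strictly increasing on $[0,\infty)$. □

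The smooth row is elementary and is included for comparison. The upper bounds hold for any convex compact subset of the ball, since only $r\le R$ was used. For $L\ge2^{n/2}$ the theorem says that the limiting regret tends to zero as $n\to\infty$. It makes no claim that this regret is zero in a fixed dimension.

The constants $C_1,C_2$ may be very large. However, for $b=0$, $\gamma=0$ and exact answers, a short horizon suffices. In the proof of Lemma 1, take a net of mesh $R/n$, build the stencil for $p^k$ itself, and replace $\ell_k$ by $\max(\ell_k,-2MR)$. The new losses lie in $[-2MR,2MR]$ and are still lower bounds for $f_k(a)-f_k(x^k)$. Exponential weights [13] then reach the value in Table 1 up to $o(MR)+2MR\sqrt{2n\ln(3n)/N}$.

**Example 3 (directions generated from a seed).** Consider a two-point method that generates its direction from a fresh $b$-bit seed, against a computationally unbounded adversary who learns the seed after each step. Let $\gamma=0$.

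For smooth losses, $\log_2n$ bits make the limiting regret $o(MR)$. For nonsmooth losses and $b=o(n)$, the regret is $(1-o(1))MR$ at every horizon, as if no queries had been made. Reducing it to $MR/2$ requires

$$b=\Big(\tfrac12\log_2\tfrac43+o(1)\Big)n\approx0.2075\,n$$

bits, and for a suitable method this number suffices. A deterministic method reaches the same level with $(4/3)^{n/2+o(n)}$ points, whereas a net needs $2^{n+o(n)}$. □

## 5. Conclusion

We have found the asymptotically exact slope of the linear regret mentioned in [1], for convex and strongly convex losses on the Euclidean ball. It depends on the number of points and the number of hidden bits only through $m2^b$, so one hidden bit is worth a doubling of the number of points. Two questions remain open here: the corresponding formula for the $l_p$ balls considered in [1], and the largest noise level at which the values in Table 1 are still attained.
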